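# Where False Moves Lead: Budget Allocation and the Long-Run Behavior of Tabu Search under Simulation Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget allocation policies for tabu search (TS) under simulation noise are designed to make false moves rare. Yet noise-free TS with a finite tabu list ends in a cycle, so in a long run the false moves decide what the search finds and keeps. We ask where these moves lead, assuming normal noise and a best-known solution that is re-sampled in every iteration. Under the rate-optimal static allocation, mistakes are ranked backwards: when all neighbors are worse than the best-known solution, the worse of two wrong non-tabu neighbors is the more likely destination, at every budget. Next, for every policy whose false-move probability decays exponentially, uniformly over well-separated neighborhoods, we construct a tree-shaped instance on which TS fails. Under every schedule with at least $n$ samples per iteration, $n$ large, the probability of holding the optimum never exceeds $e^{-n}$. Finally, for a common variance $\sigma^2$ and estimates renewed in each iteration, we give a sequential policy that converges almost surely on every connected instance, with logarithmically growing budgets. At a constant budget $n$ its long-run error is $\exp(-n\Delta^2/(8\sigma^2)+o(n))$, where $\Delta$ is the gap to the second-best solution. Among local policies whose long-run error is exponentially small on all connected instances, this exponent is optimal on each instance.

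*Keywords:* tabu search; simulation optimization; optimal computing budget allocation; large deviations; global convergence.

## 1. Introduction

Tabu search (TS) moves to the best neighbor that is not tabu, overrides the tabu list when a neighbor beats the best-known solution, and returns the best-known solution at the end. When the objective is evaluated by simulation, all these decisions rest on sample means. Yu, Lahrichi and Matta (2023) studied how to divide the budget of one iteration among the neighbors and the best-known solution. Their model re-samples the best-known solution and maximizes the exponential decay rate of the probability of false move (PFM).

This criterion counts all false moves alike, although they have opposite effects. A wrong choice of neighbor is the only way out of the cycle into which noise-free TS falls. A wrong update of the best-known solution discards what the search has found. Table 2 of Yu et al. (2023) suggests that the second effect matters. In their inventory problem, TS visits the optimum within 100 iterations with probability 0.994, but holds it at iteration 100 with probability 0.074.

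We therefore ask where the false moves take the search, and whether budget allocation alone can make them take it to the optimum. The contributions are threefold.

1. We show that the rate-optimal static allocation prefers its worst mistakes, at every budget and for arbitrary variances (Theorem 1). The result also applies to ordinary ranking and selection (R&S) with normal outputs.

2. We show that every exponentially accurate policy fails on some tree with bounded degree and bounded objective, under every budget schedule that stays above a constant (Theorem 2). The policy may know the true means and the whole past. A version of the result allows the best-known solution to accumulate its samples.

3. For a common variance and estimates renewed in each iteration, we give a convergent policy that leaves the move rule unchanged (Theorem 3). Its long-run error exponent is optimal on every connected instance, among local policies with a positive exponent on all such instances. Every policy in that class has PFM rate zero whenever all neighbors are worse than the best-known solution and at least two are non-tabu (Theorem 4).

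Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature review

Rate-optimal allocation for R&S goes back to Chen et al. (2000) and Glynn and Juneja (2004). Its limitations have been studied mainly through the probability of correct selection. This probability can fall when samples are added (Peng et al., 2015), and sequential implementations can lose the exponential rate (Wu and Zhou, 2018). Li and Wan (2026) examine what is gained by targeting the optimal ratios. Theorem 1 concerns a different quantity, the distribution of the mistakes.

Convergence results for TS assume exact evaluations. They either add random acceptance (Faigle and Kern, 1992) or let the memory grow (Glover and Hanafi, 2002). For simulated annealing, Hajek (1988) characterized the convergent schedules. Noisy versions were analyzed by Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019), who keep the algorithm's own randomization. Closest to our positive result, Ball et al. (2018) use sequential sampling so that the noise itself supplies the randomness of annealing. For noisy TS, Soykan et al. (2025) add an elite memory. We know of no result that determines which allocations make noisy TS converge.

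Several ideas below come from elsewhere. That relative mistake rates select the long-run outcome is familiar in evolutionary game theory (Kandori et al., 1993; Bergin and Lipman, 1996). Antipov and Doerr (2025) showed that re-evaluation can harm an evolutionary algorithm. Sampling a challenger only while it appears to be winning is used by Assadi and Wang (2020), and is related to the greedy procedures of Li et al. (2025). Proving instance-wise lower bounds for policies that perform well everywhere follows Lai and Robbins (1985).

## 3. Problem formulation

We minimize $y(x)$ over a finite set $\Theta$ with a unique minimizer $x^*$. Let $\Delta=\min_{x\ne x^*}y(x)-y(x^*)$.

**Assumption 1.** *Simulation samples are independent, and those at $x$ have distribution $\mathcal N(y(x),\sigma^2(x))$ with $\sigma(x)>0$. Except in Section 4.1, the variance is a common value $\sigma^2$.*

For the running averages $\bar Z_N$ of independent standard normal variables, Ville's inequality gives

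$$P(\bar Z_N\ge z\ \text{for some } N\ge a)\le e^{-az^2/2},\qquad a,z>0. \tag{1}$$

We also use the standard fact that $P(\bar Z_N<z \text{ for all } N\ge1)>0$ for $z>0$.

### 3.1. Tabu search

Each solution $x$ has a nonempty ordered neighborhood that does not contain $x$. A *tabu rule* uses the current solution and the list of the last $L$ solutions left to declare some, but not all, neighbors tabu. The *recency rule* of tenure $L\ge1$ forbids the neighbors in the list. If this would forbid all neighbors, it releases the least recently visited one.

An *instance* consists of these data and an initial solution, which is also the first best-known solution. It is *connected* if, from every current solution and list, every solution can be reached by non-tabu moves. The recency rule on a strongly connected graph gives a connected instance. Indeed, if a closed class of the non-tabu moves missed some solution, it would miss a neighbor of one of its own solutions, and that neighbor would never be tabu.

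Within an iteration, index $0$ denotes the best-known solution $x_0$, and $1,\dots,k$ denote the neighbors. The tabu and non-tabu indices form the sets $J$ and $I$. Each index has its own samples, with true mean $y_i$ and sample mean $\bar Y_i$. If $x_0$ is also a neighbor, it thus has two estimates, but it cannot replace itself. The *contenders* are index $0$ and the neighbors other than $x_0$. The move rule is as follows.

- If a neighbor has the smallest sample mean among the contenders, TS moves to it and makes it the best-known solution.
- Otherwise, TS keeps $x_0$ and moves to the non-tabu neighbor with the smallest sample mean.

This is Algorithm 1 of Yu et al. (2023), with conventions added for $x_0$ being a neighbor and for all neighbors being tabu. We write $x_0^t$ for the best-known solution after iteration $t$.

The *configuration* of an iteration records the means, the variances, the set $J$, and which neighbor, if any, is $x_0$. Following Yu et al., it is *Best-Improving* if some neighbor is better than $x_0$, and *Best-Holding* otherwise. Its *critical pairs* are:

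- for Best-Improving, the best neighbor $g$ paired with each other contender;
- for Best-Holding, the best non-tabu neighbor $b$ paired with each $i\in I\setminus b$, and index $0$ paired with each other contender.

The *margin* is the smallest difference of means over the critical pairs. When it is positive, the move is false exactly when the sample means of some critical pair are in the wrong order.

### 3.2. The budget allocation problem

A *schedule* is a deterministic sequence of budgets $n_t$. In iteration $t$, a *policy* draws at most $n_t$ samples, possibly adaptively, and at least one for each index.

Unless stated otherwise, estimates are *fresh*: they use only the current iteration's samples, as in Model (2) of Yu et al. Estimates are *pooled* if $\bar Y_0$ instead averages the samples that $x_0$ received when it was promoted and all those it has received as index $0$ since.

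Under static shares $\alpha_0,\dots,\alpha_k$ of a budget $n$, a critical pair is reversed with probability $\Phi(-\sqrt{2nG_{ij}})$, where

$$G_{ij}=\frac{(y_i-y_j)^2}{2(\sigma_i^2/\alpha_i+\sigma_j^2/\alpha_j)}.$$

The *rate-optimal allocation* maximizes the smallest of these rates. In a Best-Holding configuration where $x_0$ is not a neighbor, it solves Model (9) of Yu et al. In a Best-Improving configuration it is the allocation of Glynn and Juneja (2004).

**Definition 1.** *A policy is exponentially accurate if, for all $k$ and $R$, there are $r>0$ and $n_1$ with the following property. On every unit-variance instance, the conditional PFM given the past is at most $e^{-rn_t}$ whenever $n_t\ge n_1$ and the configuration has at most $k$ neighbors, means in $[-R,R]$, and margin at least $1/2$.*

Nothing is required near ties. In the configurations concerned, equal shares give every critical pair a rate of at least $1/(16(k+1))$. Hence equal allocation and the rate-optimal allocation, rounded to integers, are exponentially accurate. By (1), so is every sequential policy that guarantees each index a fixed fraction of the budget.

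**Definition 2.** *A policy is local if its possibly randomized decisions depend only on the budget, the configuration and the samples of the current iteration. At a constant budget $n$, its long-run error and long-run exponent are*

$$\varepsilon_n=\lim_{T\to\infty}\frac1T\sum_{t=1}^TP(x_0^t\ne x^*),\qquad \liminf_{n\to\infty}-\frac1n\log\varepsilon_n .$$

The first limit exists because the search is then a finite Markov chain. A local policy may use the true means in the configuration.

## 4. Simulation budget allocation in the long run

### 4.1. The destination of a false move

In this subsection, as in Yu et al., we treat the sample sizes $\alpha_in$ as real numbers.

**Lemma 1.** *Let $Y_b,Y_i,Y_j$ be independent normal variables with means $0<\delta_i<\delta_j$ for $Y_i,Y_j$, mean $0$ for $Y_b$, and positive variances $v_b,v_i,v_j$. Let $W$ be an independent variable in $(-\infty,\infty]$. If $\delta_i^2/(v_i+v_b)=\delta_j^2/(v_j+v_b)$, then*

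$$P\big(Y_j<\min\{Y_b,Y_i,W\}\big)>P\big(Y_i<\min\{Y_b,Y_j,W\}\big).$$

**Theorem 1.** *Consider a configuration with distinct means and arbitrary variances, in which $x_0$ is not a neighbor. Under the rate-optimal allocation, the following hold for every $n>0$.*

*(a) For Best-Holding, the probability of moving to $i\in I\setminus b$ is strictly increasing in $y_i$.*

*(b) For Best-Holding, the best-known solution is lost with probability at least $\mathrm{PFM}/k$.*

*(c) For Best-Improving, the probability that a contender $i\ne g$ ends as the best-known solution is strictly increasing in $y_i$.*

*Proof.* See Appendix A for both results. □

**Remark 1.** Part (c) is a statement about ordinary R&S: under the Glynn–Juneja allocation, the most likely incorrect selection is the worst alternative. Part (b) says that at least one false move in $k$ erases the best-known solution, however good that solution is and however large the budget.

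### 4.2. Exponential accuracy prevents convergence

One might hope to repair this by protecting $x_0$ with a larger share, or by raising the budget slowly as in annealing. Neither works.

**Theorem 2.** *Fix $L\ge1$ and $\Delta\ge1$. Consider a policy, possibly depending on the instance and the whole past, that satisfies one of the following conditions.*

*(i) Estimates are fresh and the policy is exponentially accurate.*

*(ii) Estimates are pooled, and for some $\theta>0$ each neighbor receives at least $\theta n_t$ samples whenever there are at most $L+3$ neighbors.*

*Then there are a constant $n_1$ and a connected instance with the recency rule of tenure $L$ such that, for every schedule with $\underline n=\inf_t n_t\ge n_1$,*

$$P(x_0^t=x^*)\le e^{-\underline n}\qquad\text{for all } t.$$

*The neighborhood graph of the instance is an undirected tree of degree at most $L+3$. The variance is one, the means are distinct and lie in $[1-\Delta,L+7]$, and the gap is $\Delta$.*

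*Proof.* See Appendix B. □

With fresh estimates and a constant budget, every non-tabu move has probability bounded away from zero, so the search visits $x^*$ infinitely often almost surely. It nevertheless holds $x^*$ with probability at most $e^{-n}$.

**Remark 2.** In reversible annealing, the barrier that the search must cross is bounded by the range of the objective (Hajek, 1988). A tabu list removes this bound, because it forces TS uphill through a corridor at no cost. Our instance uses such corridors as a ratchet. The cost of reaching $x^*$ grows with the size of the tree, while the range of the objective and the cost of losing $x^*$ stay fixed.

### 4.3. A convergent sequential procedure

Convergence calls for cheap wrong choices of neighbor and expensive wrong updates. Algorithm 1 separates the two. It uses neither the true means nor the variance. From now on $k$ denotes the largest neighborhood size of the instance, and we require $m\ge1$ and $n\ge 2km$.

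> **Algorithm 1: Guarded allocation**
>
> **Require:** iteration budget $n$; initial sample size $m$.
>
> 1. Draw $\lfloor n/2\rfloor$ samples for index $0$.
> 2. Draw $m$ samples for each neighbor.
> 3. While budget remains and some contending neighbor has $\bar Y_i<\bar Y_0$, draw one sample for the contending neighbor with the smallest sample mean.
> 4. Apply the move rule of Section 3.1.

**Theorem 3.** *Let $\Gamma=\Delta^2/(8\sigma^2)$. On every connected instance, Algorithm 1 with fresh estimates has the following properties.*

*(a) In a configuration with margin $d>0$, $\mathrm{PFM}\le2(k+1)\exp(-md^2/(8\sigma^2))$.*

*(b) At a constant budget with $m=o(n)$, $\varepsilon_n\le e^{-\Gamma n+o(n)}$.*

*(c) If $m_t=o(\log t)$ and $\liminf_t n_t/\log t>1/\Gamma$, then almost surely $x_0^t=x^*$ for all large $t$.*

*Proof.* See Appendix C. □

**Remark 3.** If $m\to\infty$, the PFM tends to zero at every positive margin, so the procedure still follows TS. Only the exponential rate in $n$ is given up. Budgets of order $\log^2t$ satisfy (c) without knowledge of $\Gamma$.

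### 4.4. Optimality

The next lemma holds for every policy with fresh estimates.

**Lemma 2.** *Fix a configuration and a contender whose mean exceeds the smallest contender mean by $d\ge0$. This contender ends the iteration as the best-known solution with probability at least $\exp(-nd^2/(8\sigma^2)-o(n))$, uniformly over policies.*

**Theorem 4.** *Suppose that a local policy with fresh estimates has a positive long-run exponent on every connected instance, including those with directed neighborhoods and arbitrary tabu rules.*

*(a) Take any configuration in which $x_0$ is strictly better than every other contender. For each non-tabu neighbor, the probability of moving to it and keeping $x_0$ is $e^{-o(n)}$. In particular, if the margin is positive and $|I|\ge2$, the PFM has rate zero.*

*(b) On every connected instance, $\varepsilon_n\ge e^{-\Gamma n-o(n)}$.*

*Proof.* See Appendix D for both results. □

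Algorithm 1 with $m=m(n)=o(n)$ is local, so Theorems 3 and 4 give

$$\lim_{n\to\infty}-\frac1n\log\varepsilon_n=\frac{\Delta^2}{8\sigma^2},$$

and no policy in the class of Theorem 4 does better on any connected instance.

**Remark 4.** The exponent $\Gamma$ is the rate obtained by spending the entire budget on comparing the two best solutions. It does not depend on the neighborhood size, the tabu rule or the barriers of the landscape. Knowledge of the true local means does not improve it.

## 5. Discussion

For a single R&S decision, a subexponential error probability is a defect (Wu and Zhou, 2018). Inside TS, Theorem 4 shows that it is a requirement for choices among neighbors. The exponential rate belongs to the update of the best-known solution.

The results have the following limits.

- Theorem 1 concerns the exact rate-optimal allocation, not the closed-form approximations of Yu et al.
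- Theorem 2 is not claimed for their sequential implementation with a fixed initial sample size. It covers that implementation once the initial sample size is proportional to the budget and $x_0$ receives a sample in every iteration. It does not cover a best-known value that is never re-sampled.
- Restarts and archives of past solutions change the algorithm and lie outside the model.
- Theorem 3 concerns long runs. Our bound on the time to find $x^*$ is exponential in $m$ times the number of moves needed to reach it, so a moderate PFM rate may be preferable in a short run.

## 6. Conclusions

We studied what false moves do to a long run of TS under normal noise. The rate-optimal allocation directs its mistakes to the worst neighbors, and every exponentially accurate policy loses the optimum on some bounded-degree tree. With a common variance and fresh estimates, convergence is restored by sampling the neighbors lightly and testing every apparent improvement heavily. The resulting long-run exponent, $\Delta^2/(8\sigma^2)$, is instance-wise optimal in the class of Theorem 4. The optimal exponent for unequal variances or pooled estimates remains open.

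## References

Antipov, D., Doerr, B., 2025. Evolutionary algorithms are significantly more robust to noise when they ignore it, in: Proceedings of IJCAI.

Assadi, S., Wang, C., 2020. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits, in: Proceedings of STOC. arXiv:2004.04666.

Ball, R., Branke, J., Meisel, S., 2018. Optimal sampling for simulated annealing under noise. INFORMS Journal on Computing 30, 200–215.

Bergin, J., Lipman, B.L., 1996. Evolution with state-dependent mutations. Econometrica 64, 943–956.

Bouttier, C., Gavra, I., 2019. Convergence rate of a simulated annealing algorithm with noisy observations. Journal of Machine Learning Research 20. arXiv:1703.00329.

Chen, C.H., Lin, J., Yücesan, E., Chick, S.E., 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. Discrete Event Dynamic Systems 10, 251–270.

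Faigle, U., Kern, W., 1992. Some convergence results for probabilistic tabu search. ORSA Journal on Computing 4, 32–37.

Gelfand, S.B., Mitter, S.K., 1989. Simulated annealing with noisy or imprecise energy measurements. Journal of Optimization Theory and Applications 62, 49–62.

Glover, F., Hanafi, S., 2002. Tabu search and finite convergence. Discrete Applied Mathematics 119, 3–36.

Glynn, P., Juneja, S., 2004. A large deviations perspective on ordinal optimization, in: Proceedings of the Winter Simulation Conference, pp. 577–585.

Gutjahr, W.J., Pflug, G.C., 1996. Simulated annealing for noisy cost functions. Journal of Global Optimization 8, 1–13.

Hajek, B., 1988. Cooling schedules for optimal annealing. Mathematics of Operations Research 13, 311–329.

Kandori, M., Mailath, G.J., Rob, R., 1993. Learning, mutation, and long run equilibria in games. Econometrica 61, 29–56.

Lai, T.L., Robbins, H., 1985. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics 6, 4–22.

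Li, Z., Fan, W., Hong, L.J., 2025. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. Management Science 71.

Li, Z., Wan, Y., 2026. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Peng, Y., Chen, C.H., Fu, M.C., Hu, J.Q., 2015. Non-monotonicity of probability of correct selection, in: Proceedings of the Winter Simulation Conference.

Sampford, M.R., 1953. Some inequalities on Mill's ratio and related functions. Annals of Mathematical Statistics 24, 130–132.

Soykan, B., Mondesire, S., Rabadi, G., 2025. TESO: tabu-enhanced simulation optimization for noisy black-box problems, in: Proceedings of the Winter Simulation Conference.

Wu, D., Zhou, E., 2018. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

Yu, C., Lahrichi, N., Matta, A., 2023. Optimal budget allocation policy for tabu search in stochastic simulation optimization. Computers & Operations Research 150, 106046.

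## Appendix A. Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Let $\psi(w)$ be the difference of the two probabilities when $W=w$. It suffices to prove $\psi>0$ on $(-\infty,\infty]$.

First take $w=\infty$. The variables $D_l=(Y_l-Y_b)/\delta_l$, $l=i,j$, form a nondegenerate normal pair with equal means and variances, so they are exchangeable. Hence

$$\psi(\infty)=P\Big(D_j<0,\ D_i>\tfrac{\delta_j}{\delta_i}D_j\Big)-P\Big(D_j<0,\ D_i>\tfrac{\delta_i}{\delta_j}D_j\Big)>0 .$$

For general $w$, let $\bar F_l$ and $h_l$ be the survival function and hazard rate of $Y_l$. Then

$$\psi(w)=\int_{-\infty}^w(h_j-h_i)\,\bar F_i\bar F_j\bar F_b\,ds.$$

Write $h_l(s)=h(a_l)/\sqrt{v_l}$, where $a_l=(s-\delta_l)/\sqrt{v_l}$ and $h$ is the standard normal hazard rate. We have $0<h'<1$ (Sampford, 1953). Thus $(\log h)'(a)=h(a)-a$ is positive and decreasing.

The hypothesis gives $v_j>v_i$. At a point where $h_j=h_i$, it follows that $h(a_j)>h(a_i)$, and so $a_j>a_i$. At that point,

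$$(\log h_j-\log h_i)'=\frac{h(a_j)-a_j}{\sqrt{v_j}}-\frac{h(a_i)-a_i}{\sqrt{v_i}}<0.$$

Therefore $h_j-h_i$ vanishes at most once, and only by passing from positive to negative. Since $\psi(-\infty)=0<\psi(\infty)$, the function $\psi$ first increases and then possibly decreases to a positive limit. It is positive throughout. □

**Theorem 1.** For Best-Holding, a false move is the union of $k$ reversals: the pairs $(b,i)$ for $i\in I\setminus b$, the pairs $(0,j)$ for $j\in J$, and $(0,b)$. The other critical pairs cannot be reversed unless one of these is. Let $G$ be the optimal value of the smallest of the $k$ rates.

If an index belongs to exactly one of these pairs, that pair has rate $G$. Otherwise, distributing a little of its share among all other indices would increase the minimum. Hence $G_{bi}=G$ for $i\in I\setminus b$ and $G_{0j}=G$ for $j\in J$. If $J$ is empty, $G_{0b}=G$.

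For (a), take $i,i'\in I\setminus b$. Let $W'=\min_{j\in J}\bar Y_j$ if this minimum is below $\bar Y_0$, and $W'=\infty$ otherwise. Let $W$ be the minimum of $W'$ and the sample means of the non-tabu neighbors other than $b,i,i'$. TS moves to $i$ exactly when $\bar Y_i<\min\{\bar Y_b,\bar Y_{i'},W\}$, and similarly for $i'$. Lemma 1 applies because $G_{bi}=G_{bi'}$.

For (b), $\mathrm{PFM}\le k\Phi(-\sqrt{2nG})$. Some pair containing index $0$ has rate exactly $G$, and its reversal replaces $x_0$.

For (c), each contender $i\ne g$ belongs to one critical pair, so all rates are equal. Apply Lemma 1 with $g$ in place of $b$, and with $W$ the smallest sample mean of the remaining contenders. □

## Appendix B. Proof of Theorem 2

**Step 1: the instance.** For an integer $M$ chosen below, take *junctions* $u_0,\dots,u_M$. For $1\le j\le M$, join $u_{j-1}$ to $u_j$ by the path

$$u_{j-1},\ f_j,\ a_j,\ a'_j,\ p_j,\ u_j .$$

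Attach $L+1$ leaves to each $u_j$ with $j<M$. *Level* $j$ consists of $u_j$, its leaves and, for $j\ge1$, the solutions $f_j,a_j,a_j',p_j$. A solution of level $j$ has mean $j/(4M)$ plus the following base value.

| Solution | $u_j$ | $p_j$ | leaves | $f_j$ | $a_j$ | $a'_j$ |
|---|---|---|---|---|---|---|
| Base value | $1$ | $2$ | $3,\dots,L+3$ | $L+4$ | $L+5$ | $L+6$ |

Finally, reset $y(u_M)=1-\Delta$, so that $x^*=u_M$. Solutions with different base values differ in mean by at least $3/4$. The search starts at $u_0$.

Let $H_t$ be the level of the current solution after iteration $t$. It changes only through *up-steps* $u_j\to f_{j+1}$ and *down-steps* $f_j\to u_{j-1}$.

**Step 2: errors.** In case (i), call an iteration an *error* if its margin is at least $1/2$ and its move is false.

In case (ii), generate in advance $L+3$ independent infinite noise sequences for each iteration, one for each neighbor position. A promoted neighbor continues to use its sequence as index $0$. Call iteration $t$ an *error* if one of its sequences has a running average of absolute value at least $1/4$ at some length $N\ge\theta n_t$. These events are independent, and (1) bounds their probabilities by $2(L+3)e^{-\theta n_t/32}$.

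In both cases there are $r>0$ and $n_1$, independent of $M$, such that for $\underline n\ge n_1$ and every finite set $V$ of iterations,

$$P(\text{every iteration in }V\text{ is an error})\le\prod_{t\in V}q_t,\qquad q_t=e^{-rn_t}. \tag{B.1}$$

**Step 3: the ratchet.** Put $B=2L+21$. We prove two deterministic facts.

(R1) An up-step in iteration $t$ requires an error in iteration $t$ or $t-1$.

(R2) Any $B$ consecutive error-free iterations that start at a positive level contain a down-step.

Suppose that iteration $t$ starts at a junction, and that neither it nor its predecessor is an error. We claim that it is not an up-step, and that it moves to the best non-tabu neighbor if it keeps $x_0$.

At $u_j$ with $j<M$, the neighbor $f_{j+1}$ is the worst one, and some leaf is non-tabu. In case (ii) the neighbors' sample means are correctly ordered, so the claim follows. In case (i) it suffices to show that $x_0$ is a junction, since the configuration is then Best-Holding with margin at least $3/4$. This holds for $t=1$. For $t>1$, the preceding iteration moved to $u_j$, which was its best neighbor. If its best-known solution was a junction, it still is one. If not, that iteration was Best-Improving with margin at least $3/4$, so it promoted $u_j$. This proves the claim and (R1).

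For (R2), we may assume that the first iteration is not a down-step. The claim applies to all later ones. Let $j\ge1$ be the level after the first iteration.

Suppose that $x_0$ does not change during the next $L+10$ iterations. Then all moves are non-tabu, so the search never reverses direction at a solution of degree two. Within four iterations it reaches $u_{j-1}$ or $u_j$. From $u_j$ it alternates with the leaves until $p_j$ is non-tabu, and it enters $p_j$ within $L+2$ iterations. Four more iterations take it to $u_{j-1}$.

Suppose instead that $x_0$ changes during these iterations, before any down-step. From then on, every iteration of the block with margin at least $1/2$ makes the correct move. In case (ii) this is because all sequences in use began in error-free iterations.

Just after the change, the current solution equals $x_0$. If it is not a junction, it follows one of the chains

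$$a_j\to f_j\to u_{j-1},\qquad a_j'\to p_j\to u_j,\qquad \text{leaf}\to u_j,$$

whose moves are Best-Improving with margin at least $3/4$. So within two iterations there is a down-step, or the search is at $u_j$ with $x_0=u_j$.

In the latter case all margins are at least $3/4$ until the search reaches $f_j$ from $a_j$, which takes at most $L+5$ iterations. At $f_j$ the margin may be small, but only two outcomes are possible. The search moves to $u_{j-1}$, or it promotes $a_j$ and then follows the first chain to $u_{j-1}$. In total at most $1+(L+10)+2+(L+5)+3=B$ iterations are used, which proves (R2).

**Step 4: reaching the top level.** Suppose $H_s=M$, and let $s-w$ be the last earlier time at level $0$. Let $\nu$ count the errors in iterations $s-w,\dots,s$.

Up-steps cannot be consecutive, so (R1) bounds the number of up-steps after time $s-w$ by $\nu$. Hence $\nu\ge M$, and there are at most $\nu$ down-steps after that time. By (R2), $\lfloor(w-1)/B\rfloor\le2\nu$, which gives $w+1\le4B\nu$.

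Thus, for some $\nu\ge M$, the last $4B\nu$ iterations up to $s$ contain at least $\nu$ errors. By (B.1) and a union bound over subsets of that window,

$$P(H_s=M)\le\sum_{\nu\ge M}\ \sum_{\substack{v\ge1\\ s-4B\nu<v\le s}}(2^{4B}q_v)^\nu . \tag{B.2}$$

**Step 5: losing the optimum.** Put $\kappa=\Phi(-(L+7+\Delta))$ and $\ell_v=\kappa^{n_v}\le1/4$.

Call an iteration that starts with $x_0=x^*$ *exposed* if the inherited sample mean of $x^*$ is at least $y(x^*)-1$. With fresh estimates, call every such iteration exposed. Every solution has a neighbor other than $x^*$. In an exposed iteration, $x^*$ is lost if all new samples of index $0$ are at least $y(x^*)-1$ and all samples of that neighbor are below this value. Each sample complies with conditional probability at least $\kappa$. So the conditional probability of a loss in an exposed iteration $v$ is at least $\ell_v$.

Let $E_{s,t}$ be the event that $x^*$ is promoted in iteration $s+1$ and held through iteration $t$. It implies $H_s=M$. Let $\mathcal F_s$ be the history up to iteration $s$, and put

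$$Z_t=\mathbf 1(E_{s,t})\prod_{\substack{s+1<v\le t\\ v\text{ exposed}}}(1-\ell_v)^{-1}.$$

This is a supermartingale for $t\ge s+1$, so $E[Z_t\mid\mathcal F_s]\le1$.

In case (ii), let $A$ count the running averages below $-1$ in the noise sequence assigned to $x^*$ in iteration $s+1$. In case (i), let $A=0$. Index $0$ receives a sample in every iteration, so at most $A$ iterations of the tenure are unexposed. By (1), $P(A\ge a\mid\mathcal F_s)\le e^{-a/2}$, and therefore $E[(4/3)^A\mid\mathcal F_s]<9$.

Write $\Pi_v=\prod_{v<u\le t}(1-\ell_u/2)$. Then $\mathbf 1(E_{s,t})\le Z_t^{1/2}(4/3)^{A/2}\,\Pi_{s+1}$. The Cauchy–Schwarz inequality yields

$$P(E_{s,t})\le3\,\Pi_{s+1}\,P(H_s=M). \tag{B.3}$$

**Step 6: summation.** The event $\{x_0^t=x^*\}$ is the union of the events $E_{s,t}$ with $s<t$. For $v\le s$ we have $\Pi_{s+1}\le2^{s+1-v}\Pi_v$. Inserting (B.2) into (B.3) and summing over $s$ gives

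$$P(x_0^t=x^*)\le6\sum_{v=1}^t\Pi_v\sum_{\nu\ge M}(2^{8B}q_v)^\nu .$$

Enlarge $n_1$ so that $q_v^{1/2}\le2^{-8B}$. The inner sum is then at most $2q_v^{M/2}$. Choose $M$ with $rM/2\ge\log(1/\kappa)+5$, so that $q_v^{M/2}\le\ell_ve^{-5\underline n}$. Since $\sum_v(\ell_v/2)\Pi_v=\sum_v(\Pi_v-\Pi_{v-1})\le1$, we obtain

$$P(x_0^t=x^*)\le24e^{-5\underline n}\le e^{-\underline n}.\qquad\square$$

## Appendix C. Proof of Theorem 3

Every index receives at least $m$ samples. A false move requires some sample mean to deviate by at least $d/2$, so (1) gives (a).

**Loss of the optimum.** Suppose that $x_0=x^*$ and that $x^*$ is replaced. Then Step 3 exhausted the budget. For each neighbor $i$ sampled in Step 3, let $N_i$ be its number of samples just before its last one, and put $N_i=0$ for the other neighbors. We have $\sum_iN_i\ge n/2-km$. Whenever $N_i>0$, the first $N_i$ samples of $i$ have mean below $\bar Y_0$. Hence the average of all these samples is below $\bar Y_0$.

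We may assume $n>2km$, since the bound below is otherwise trivial. For a fixed vector $(N_i)$, this average minus $\bar Y_0$ is normal, with mean at least $\Delta$ and variance at most $2\sigma^2/(n/2-km)$. A union bound over the vectors shows that the conditional probability of a loss is at most

$$\lambda(n,m)=(n+1)^k e^{-\Gamma(n-2km)}. \tag{C.1}$$

**Finding the optimum.** Let $\bar y=\max_\Theta y$, and fix a non-tabu neighbor $i$. Consider the event that $\bar Y_0\le\bar y$, the initial mean of $i$ lies in $(\bar y,\bar y+1)$, and the other initial means exceed $\bar y+1$. On this event Step 3 draws nothing, and TS moves to $i$. Its probability is at least $e^{-Cm}$, where $C$ depends only on the instance.

Now suppose that $x^*$ is a neighbor and $x_0\ne x^*$, and put $\mu=y(x^*)+\Delta/2$. With probability bounded below independently of $n$ and $m$, all running means of $x^*$ stay below $\mu$, while $\bar Y_0$ and the other initial means exceed $\mu$. Step 3 then samples only $x^*$, which is promoted.

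By connectedness, there are constants $D$ and $C'$ such that, from every state,

$$P(x^*\text{ is best-known at some time within }D\text{ iterations})\ge e^{-C'\bar m}, \tag{C.2}$$

where $\bar m$ is the largest value of $m$ in these iterations.

**Parts (b) and (c).** At a constant budget, (C.2) bounds the expected length of a period without $x^*$ by $De^{C'm}$. Apart from the initial period, such periods begin with probability at most $\lambda(n,m)$ per iteration. Thus $\varepsilon_n\le De^{C'm}\lambda(n,m)$, which proves (b).

Under the conditions of (c), $\sum_t\lambda(n_t,m_t)<\infty$, so almost surely there are finitely many losses. The bound in (C.2) is $t^{-o(1)}$ near iteration $t$, and its sum over disjoint blocks diverges. By the conditional Borel–Cantelli lemma, $x^*$ is best-known infinitely often. It is therefore best-known from some time on. □

## Appendix D. Proofs of Lemma 2 and Theorem 4

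**Lemma 2.** Let $\mu$ be the smallest contender mean plus $d/2$, and fix $\xi>0$. Define a law $Q$ by moving the chosen contender's mean to $\mu-\xi$ and raising every other contender mean below $\mu+\xi$ to that value. The policy is unchanged and still receives the original configuration as input. No mean moves by more than $d'=d/2+\xi$.

Let $A$ be the event in the lemma. It occurs if all running means of the chosen contender stay below $\mu$ and those of the other contenders stay above $\mu$. So $Q(A)\ge c>0$, with $c$ independent of $n$ and the policy.

At most $n$ samples are drawn. Multiplying their conditional likelihood-ratio moments gives, for $\beta>1$,

$$E_P[(dQ/dP)^\beta]\le\exp\big(\beta(\beta-1)nd'^2/(2\sigma^2)\big).$$

Hölder's inequality now yields $P(A)\ge c^{\beta/(\beta-1)}\exp(-\beta nd'^2/(2\sigma^2))$. Let $n\to\infty$, and then $\beta\downarrow1$ and $\xi\downarrow0$. □

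**Theorem 4.** We use the following observation. If, from every state, the best-known solution differs from $x^*$ at some time within $T$ iterations with probability at least $p$, then

$$\varepsilon_n\ge p/(T+1). \tag{D.1}$$

*Part (a).* Fix the configuration, with $k$ neighbors, and a non-tabu neighbor $i$. Suppose that, along a subsequence of budgets, moving to $i$ and keeping $x_0$ has probability at most $e^{-rn}$ with $r>0$. We build two instances.

The first has a solution $w$ of mean $y_0$ and a solution $v$ of mean $y_0+1$. The neighbors of $v$ reproduce the given ones in order, with the set $J$ permanently tabu at $v$. One of them is $w$ exactly when the configuration identifies it with $x_0$. A directed path runs through the tabu neighbors, then through $w$ if $w$ is not a neighbor of $v$, and ends at $v$. Each non-tabu neighbor of $v$ leads to the start of this path. All solutions except $v$ have a single neighbor, which is never tabu.

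This instance is connected and has optimum $w$. Let $S$ be the state in which the search is at $v$ with $x_0=w$. Its configuration is the given one. Whatever moves are made, the search returns to $v$ within $D=k+3$ iterations.

Let $\lambda_n$ be the probability that $w$ is lost during one lap started in $S$. By (D.1), $\varepsilon_n\ge\lambda_n/(2D+1)$. The long-run exponent is positive, so $\lambda_n\le e^{-cn}$ for some $c>0$ and all large $n$.

The second instance is obtained by inserting a new solution $z$, of mean $y_0-\eta$, immediately after neighbor $i$. It is connected, its optimum is $z$, and its laps still have length at most $D$. The policy is local, so a lap from $S$ has the same law as before until $w$ is lost or neighbor $i$ is entered. Along the subsequence, one of these exceptional events occurs with probability at most $e^{-cn}+e^{-rn}$. Otherwise the lap returns to $S$ without seeing $z$.

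From any state, $w$ becomes a contender within $2D$ iterations. Its mean exceeds the smallest contender mean by at most $\eta$. Apply Lemma 2 in that iteration and in each following one until the search is at $v$. This shows that $S$ is reached within $3D$ iterations with probability at least $\exp(-D\eta^2n/(8\sigma^2)-o(n))$. The expected time for which $z$ is held between successive visits to $S$ is therefore at most

$$(e^{-cn}+e^{-rn})\exp\big(D\eta^2n/(8\sigma^2)+o(n)\big).$$

For small $\eta$ this tends to zero. Hence $\varepsilon_n\to1$ along the subsequence, contradicting the positive long-run exponent of the second instance. This proves (a).

*Part (b).* Let $x'$ be a second-best solution. From any state with $x_0=x^*$, connectedness gives a bounded number of non-tabu moves after which $x'$ is a neighbor. Only finitely many configurations occur. By (a), the search follows these moves and keeps $x^*$ with probability $e^{-o(n)}$. By Lemma 2 with $d=\Delta$, the next iteration promotes $x'$ with probability at least $e^{-\Gamma n-o(n)}$. Inequality (D.1) completes the proof. □
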